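# A short proof of asymptotic normality for estimators of generalized extremiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized extremile minimizes an expected loss in which observations are weighted by rank. Debrauwer, Gijbels and Herrmann derived the asymptotic normality of its estimator, under two alternative sets of assumptions, from general limit theorems for L-statistics and nonsmooth estimating equations. We give a short direct proof. Its only probabilistic limit theorems are the law of large numbers and the central limit theorem for i.i.d. real random variables. Under the first set of assumptions we obtain the theorem exactly as stated. Under the second set the statement is false, as two examples show. There the same proof gives, with no added assumption, an expansion containing the two missing terms, and hence a corrected statement.

## 1 Introduction

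Quantiles, expectiles, the extremiles of Daouia et al. (2019) and many distortion risk measures are solutions of minimization problems. Debrauwer et al. (2024) treat them together as *generalized extremiles*,
$$
t_0\in\operatorname*{arg\,min}_{c\in\mathbb R}\ \mathbb E\big[d(F(X))\{\ell(X,c)-\ell(X,0)\}\big],
$$
where $X$ has distribution function $F$, $d$ is a probability density on $[0,1]$ and $\ell$ is a loss function. Their main result, Theorem 3.2, asserts that the natural estimator of $t_0$ is asymptotically normal. Its proof quotes central limit theorems for L-statistics from Shorack and Wellner (2009) and Wozabal (2009). It then applies a theorem of Newey and McFadden (1994), which presupposes consistency.

The difficulty lies in the L-statistic. At this level of generality the standard argument is that of Shorack (1972), which is the closest predecessor of ours. A recent written-out version is in Ma and Yang (2026, Appendix B.1). The argument integrates by parts and estimates three boundary terms. It controls the main term by a special construction of the empirical process and a Brownian bridge on one probability space, convergence in weighted supremum norms, and upper and lower linear bounds for the empirical distribution function. Lighter arguments are known for special weights. For $d$ continuous on $[0,1]$, Serfling (1980, Section 8.2.4) bounds the remainder by a supremum times an $L^1$ norm, and takes the expectation of that norm. Wei and Zitikis (2022) give an elementary treatment of expected shortfall.

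Our contribution is a proof of the general result that uses no convergence of processes. We keep Shorack's centering and difference quotient, and take expectations as Serfling does. However, we leave the difference quotient inside the expectation and apply the Cauchy–Schwarz inequality at each fixed point. The empirical process then enters the remainder bound only through the variance of a binomial variable, and unbounded and discontinuous weights are handled together. Setting aside the two extreme observations first removes the boundary terms. The one uniform estimate still needed follows from a union bound. Finally, we pass to the estimator by a sign-change argument of the kind used by Huber (1964), so no prior proof of consistency is needed.

Section 2 fixes the setting. Section 3 states three lemmas and deduces the theorem. Section 4 contains the two counterexamples, which play no part in the proof, and Section 5 concludes. The lemmas are proved in full in the Appendix.

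## 2 Generalized extremiles and their estimation

### 2.1 The estimator and the assumptions

Let $X_1,X_2,\dots$ be independent copies of $X$, with order statistics $X_{1:n}\le\dots\le X_{n:n}$. Write $\ell'$ for the right derivative of $\ell$ in $c$, and put
$$
\lambda(c)=\mathbb E[d(F(X))\,\ell'(X,c)],\qquad 
\lambda_n(c)=\frac1n\sum_{i=1}^n d\Big(\frac i{n+1}\Big)\,\ell'(X_{i:n},c).
$$
The estimator of Debrauwer et al. (2024) minimizes $|\lambda_n|$. We allow any estimator $T_n$ with
$$
|\lambda_n(T_n)|\le\inf_c|\lambda_n(c)|+o_P(n^{-1/2}).\tag{1}
$$

The assumptions, and their labels, are those of that paper.

- **(A1)** $F$ is absolutely continuous, each $\ell(x,\cdot)$ is convex, each $\ell'(\cdot,c)$ is measurable, and $\lambda$ is finite with exactly one zero $t_0$.
- **(A3)** $\ell'=h_1-h_2$, where each $h_j(\cdot,c)$ is non-decreasing and left continuous.
- **(A4)** For some $r>0$, $\mathbb E|h_j(X,c)|^r<\infty$ for $j=1,2$.
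- **(A6)** $d$ is continuously differentiable on $(0,1)$ and, for some $M,\gamma>0$,
$$d(t)\le M[t(1-t)]^{-1/2+1/r+\gamma},\qquad |d'(t)|\le M[t(1-t)]^{-3/2+1/r+\gamma}.$$
- **(A8)** $d$ is bounded, and locally uniformly continuous outside a finite set.
- **(A9)** $\kappa=\lambda'(t_0)$ exists and is not zero.
- **(A10)** Whenever $\omega_n\to0$,
$$\sup_{|c-t_0|\le\omega_n}\frac{|\lambda_n(c)-\lambda_n(t_0)-\lambda(c)|}{n^{-1/2}+|c-t_0|}\xrightarrow{P}0.$$

We speak of *Setting I* when (A4) and (A6) hold, and of *Setting II* when (A4) holds with $r>2$ and (A8) holds. Theorem 3.2 of Debrauwer et al. (2024) asserts that, in either setting, (A1), (A3), (A9) and (A10) imply
$$
\sqrt n\,(T_n-t_0)\xrightarrow{d}\mathcal N(0;\sigma^2/\kappa^2),\tag{2}
$$
with $\sigma^2$ as in (3) below.

### 2.2 Passing to the uniform scale

The variables $U_i=F(X_i)$ are uniform on $(0,1)$, and $X_i=F^{-1}(U_i)$ almost surely. Put
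$$
G_n(t)=\frac1n\sum_{i=1}^n1_{\{U_i\le t\}},\qquad \alpha_n(t)=\sqrt n\,(G_n(t)-t).
$$
The functions $g_j(t)=h_j(F^{-1}(t),t_0)$ are non-decreasing and left continuous. They define measures $\mathrm dg_j$ on $(0,1)$ that give mass $g_j(v)-g_j(u)$ to $[u,v)$. With $g=g_1-g_2$ and $k(s,t)=(\min\{s,t\}-st)\,d(s)\,d(t)$, set
$$
\sigma^2=\iint k(s,t)\,\mathrm dg(s)\,\mathrm dg(t).\tag{3}
$$
Integrals without limits are over $(0,1)$.

**Remark 2.1.** Formula (3) agrees with both expressions for the variance in Debrauwer et al. (2024). For any distribution function $H$ and $0<u<v<1$,
$$\{x:u\le H(x)<v\}=[H^{-1}(u),H^{-1}(v)).$$
Hence, on $(0,1)$, the measure $\mathrm dg_j$ is the image of $\mathrm dh_j(\cdot,t_0)$ under $F$. It is also the image of Lebesgue measure under the distribution function $H_j$ of $h_j(X,t_0)$, since $H_j^{-1}=g_j$. Taking $k=0$ on the boundary of the unit square, we get
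$$
\sigma^2=\iint_{\mathbb R^2}k(F(x),F(y))\,\mathrm d\ell'(x,t_0)\,\mathrm d\ell'(y,t_0)
=\sum_{i,j=1}^2(-1)^{i+j}\iint_{\mathbb R^2}k(H_i(x),H_j(y))\,\mathrm dx\,\mathrm dy .
$$

## 3 The asymptotic normality result

Let $I_i=((i-1)/n,\,i/n]$. Define $d_n=d(i/(n+1))$ on $I_i$ for $2\le i\le n-1$, and $d_n=0$ elsewhere. The average of $d_n$ between $t$ and $G_n(t)$ is
$$
\bar d_n(t)=\int_0^1 d_n\big(\theta t+(1-\theta)G_n(t)\big)\,\mathrm d\theta .
$$
Let $S$ be the set of discontinuities of $d$ in $(0,1)$. It is empty in Setting I and finite in Setting II. We shall split $\lambda_n(t_0)$ into a linear term, a jump term and a deterministic discretization error:
$$
\begin{aligned}
Z_n&=-\int\alpha_n(t)\,d(t)\,\mathrm dg(t),\\
J_n&=-\sum_{s\in S}\alpha_n(s)\,\{\bar d_n(s)-d(s)\}\,\{g(s+)-g(s)\},\\
b_n&=\int g(u)\,\{d_n(u)-d(u)\}\,\mathrm du .
\end{aligned}
$$
The first two lemmas assume (A1), (A3) and one of the two settings.

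**Lemma 3.1.** *We have $\sqrt n\,\lambda_n(t_0)=Z_n+J_n+\sqrt n\,b_n+o_P(1)$, and $Z_n\xrightarrow{d}\mathcal N(0;\sigma^2)$.*

**Lemma 3.2.** *In Setting I, $\sqrt n\,b_n\to0$. In Setting II, $b_n\to0$, and $\sqrt n\,b_n\to0$ if $d$ has bounded variation.*

The third lemma passes from $\lambda_n(t_0)$ to the estimator.

**Lemma 3.3.** *If (A1), (A9) and (A10) hold and $\lambda_n(t_0)\xrightarrow{P}0$, then*
$$T_n-t_0=-\lambda_n(t_0)/\kappa+o_P\big(n^{-1/2}+|\lambda_n(t_0)|\big).$$

**Theorem 3.1.** *Let (A1), (A3), (A9) and (A10) hold. In both settings,*
$$
\sqrt n\,(T_n-t_0)=-\frac{Z_n+J_n+\sqrt n\,b_n}{\kappa}+o_P\big(1+\sqrt n\,|b_n|\big).\tag{4}
$$
*In particular:*

*(i) In Setting I, (2) holds.*

*(ii) In Setting II, suppose that $d$ and $g$ have no common discontinuity. Then (2) holds if and only if $\sqrt n\,b_n\to0$. This is the case whenever $d$ has bounded variation.*

*Proof.* We have $J_n=O_P(1)$, because either $S$ is empty, or $S$ is finite and $d$ is bounded. By Lemmas 3.1 and 3.2, $\lambda_n(t_0)=b_n+O_P(n^{-1/2})\xrightarrow{P}0$. Inserting Lemma 3.1 into Lemma 3.3 gives (4).

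In cases (i) and (ii) we have $J_n=0$, so (2) follows from (4) when $\sqrt n\,b_n\to0$. By Lemma 3.2, this covers Setting I and the case of bounded variation. Conversely, suppose that $\sqrt n\,b_n\to\beta\ne0$ along a subsequence, where $\beta$ may be infinite. By (4), along that subsequence $\sqrt n(T_n-t_0)$ either diverges in probability or has a normal limit with mean $-\beta/\kappa$. Thus (2) fails. $\square$

**Remark 3.1.** Setting II was introduced to cover the expected shortfall weight $d(u)=(1-\tau)^{-1}1_{\{u>\tau\}}$. This weight has bounded variation, so part (ii) gives (2) as soon as $g$ is continuous at $\tau$.

## 4 Examples

We show that neither $J_n$ nor $\sqrt n\,b_n$ can be dropped from (4). Both obstacles are familiar for L-statistics; see Shorack (1972) and Stigler (1973, 1974). The examples confirm that they occur under all the assumptions of Setting II.

Let $X$ be uniform on $(0,1)$ and $\ell(x,c)=\frac12(c-\varphi(x))^2$, with $\varphi:\mathbb R\to\mathbb R$ non-decreasing and left continuous. Let $d$ satisfy (A8). Then $\lambda(c)=c-t_0$ with $t_0=\int\varphi(u)d(u)\,\mathrm du$. Taking $h_1=c$ and $h_2=\varphi$, we see that (A1), (A3) and (A9) hold, and that (A4) holds for every $r$. Moreover,
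$$
\lambda_n(c)-\lambda_n(t_0)-\lambda(c)=(c-t_0)\Big\{\frac1n\sum_{i=1}^n d\Big(\frac i{n+1}\Big)-1\Big\}.
$$
Since $d$ is Riemann integrable, (A10) holds as well.

### 4.1 A common discontinuity

Take $\varphi(x)=1_{\{x>1/2\}}$ and $d(u)=2\cdot1_{\{u>1/2\}}$, so that $t_0=1$. If $N_n$ observations exceed $1/2$, the zero of $\lambda_n$ is $T_n=\min\{1,N_n/\lfloor n/2\rfloor\}$. Therefore
$$\sqrt n\,(T_n-t_0)\xrightarrow{d}\min\{0,Z\},\qquad Z\sim\mathcal N(0;1).$$
The limit is not normal, although $d$ has bounded variation.

### 4.2 Square loss and a continuous weight

Take $\varphi(x)=x$, so that $g(u)=t_0-u$. With $m_j=2^{j^2}$, put
$$
W_k(u)=\sum_{j\ge k}2^{-j}\cos(2\pi m_ju),\qquad d(u)=1+(2u-1)W_1(u).
$$
The function $d$ is continuous and non-negative, and $d(u)+d(1-u)=2$. It is therefore a density satisfying (A8).

Let $n=m_k-1$ with $k\ge2$. At every point $i/(n+1)$ we have $W_k=2^{1-k}$, so at these points $d$ agrees with
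$$f_k(u)=1+(2u-1)\{W_1(u)-W_k(u)+2^{1-k}\}.$$
The function $f_k$ is bounded by $2$ and has Lipschitz constant $O(m_{k-1})$. Hence $\int|d_n-f_k|\,\mathrm du=O(m_{k-1}/m_k)=O(4^{-k})$, and
$$
b_n=\int(t_0-u)(2u-1)\{2^{1-k}-W_k(u)\}\,\mathrm du+O(4^{-k})=-\frac{2^{-k}}3+O(4^{-k}).
$$
Here the contribution of $W_k$ is $O(1/m_k)$, by termwise integration by parts. Thus $\sqrt n\,|b_n|\to\infty$ along $n=m_k-1$. By (4), $\sqrt n(T_n-t_0)$ is not even bounded in probability.

## 5 Concluding remarks

The proof consists of an identity, dominated convergence and a monotonicity argument. It is the same for bounded and unbounded weights, and in Setting I it covers every $r>0$. In Setting II, Section 4 shows that Theorem 3.2 of Debrauwer et al. (2024) needs amendment. By Lemma 3.3, the same examples contradict their Lemma 3.4 on the normality of $\sqrt n\,\lambda_n(t_0)$. Expansion (4) is valid under their unchanged assumptions. As in the original theorem, (A10) remains a hypothesis to be checked for each loss function.

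## Appendix: Proofs of the lemmas in Section 3

### Preliminary bounds

Put $w(t)=\min\{t,1-t\}$, so that $w(t)/2\le t(1-t)\le w(t)$. Let $\mu=\mathrm dg_1+\mathrm dg_2$ and $a=-1/2+1/r+\gamma$. In Setting II take $\gamma=1/2-1/r>0$, which gives $a=0$. The letter $C$ denotes constants that do not depend on $n$, and $\|\cdot\|_2$ is the norm of $L^2(P)$.

In both settings $d\le Cw^a$. On a cell $I_i$ with $2\le i\le n-1$ we have $w\ge1/n$, so $w$ varies there by at most a factor $2$. As $i/(n+1)\in I_i$,
$$
d\le Cw^a\quad\text{and}\quad d_n\le Cw^a\qquad\text{on }(0,1).\tag{5}
$$

By monotonicity, $|g_j|\ge|g_j(t)|$ on one of the intervals $(0,t]$ and $[t,1)$. Hence $w(t)|g_j(t)|^r\le\mathbb E|g_j(U_1)|^r<\infty$. It follows that $\mu\{w>s\}=\mu((s,1-s))\le Cs^{-1/r}$ for $0<s<1/2$. Therefore
$$
|g|\le Cw^{-1/r},\qquad
\int w^{a+1/2}\,\mathrm d\mu=\big(a+\tfrac12\big)\int_0^{1/2}s^{a-1/2}\mu\{w>s\}\,\mathrm ds\le C\int_0^{1/2}s^{\gamma-1}\,\mathrm ds<\infty.\tag{6}
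$$

### Proof of Lemma 3.1

*The identity.* By (A4), a union bound and Markov's inequality, $\max_{i\le n}|g(U_i)|=O_P(n^{1/r})$. The terms $i=1$ and $i=n$ of $\lambda_n(t_0)$ are therefore $O_P(n^{-1-a+1/r})=o_P(n^{-1/2})$. The other terms add up to $\int g(U_{\lceil nu\rceil:n})\,d_n(u)\,\mathrm du$. Also $b_n=\int g(u)\,d_n(u)\,\mathrm du$, because $\int g(u)\,d(u)\,\mathrm du=\lambda(t_0)=0$.

Since $U_{\lceil nu\rceil:n}\le t$ exactly when $u\le G_n(t)$,
$$
g(U_{\lceil nu\rceil:n})-g(u)=\int\big(1_{\{u\le t\}}-1_{\{u\le G_n(t)\}}\big)\,\mathrm dg(t).
$$
Multiply by $\sqrt n\,d_n(u)$ and integrate over $u$. The integrand is bounded and vanishes outside a compact subset of $(0,1)^2$, so Fubini's theorem gives
$$
\sqrt n\,\{\lambda_n(t_0)-b_n\}=-\int\alpha_n(t)\,\bar d_n(t)\,\mathrm dg(t)+o_P(1)=Z_n+J_n-R_n+o_P(1),
$$
where
$$R_n=\int_{(0,1)\setminus S}\alpha_n(t)\,\{\bar d_n(t)-d(t)\}\,\mathrm dg(t).$$

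*The linear term.* We have $Z_n=n^{-1/2}\sum_{i=1}^n\xi_i$ with i.i.d. terms $\xi_i=\int(t-1_{\{U_i\le t\}})\,d(t)\,\mathrm dg(t)$. By Minkowski's inequality, (5) and (6),
$$
\Big\|\int|t-1_{\{U_1\le t\}}|\,d(t)\,\mathrm d\mu(t)\Big\|_2\le C\int w^{a+1/2}\,\mathrm d\mu<\infty .
$$
So $\xi_1$ is well defined, and by Fubini's theorem it has mean $0$ and variance $\sigma^2<\infty$. The central limit theorem gives $Z_n\xrightarrow{d}\mathcal N(0;\sigma^2)$.

*The remainder.* Put
$$K_n=\sup_{0<t<1}\max\Big\{\frac{G_n(t)}t,\ \frac{1-G_n(t)}{1-t}\Big\}\ge1 .$$
The bound $K_n=O_P(1)$ is classical (Daniels, 1945). It follows by symmetry from the estimate, valid for $x>e$,
$$
P\Big(\sup_t\frac{G_n(t)}t>x\Big)\le\sum_{i=1}^nP\Big(U_{i:n}<\frac i{nx}\Big)\le\sum_{i=1}^n\binom ni\Big(\frac i{nx}\Big)^i\le\sum_{i\ge1}\Big(\frac ex\Big)^i=\frac e{x-e}.
$$

For $0<\theta\le1$, the point $u=\theta t+(1-\theta)G_n(t)$ satisfies $\theta w(t)\le w(u)\le K_nw(t)$. Whatever the sign of $a$, (5) then gives $d_n(u)\le C(\theta^a+K_n^a)\,w(t)^a$. Since $a>-1$, we may integrate over $\theta$ to get
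$$
\Delta_n(t):=\frac{|\bar d_n(t)-d(t)|}{1+K_n^a}\le Cw(t)^a.\tag{7}
$$

Fix $t\notin S$. Almost surely $G_n(t)\to t$, and then for large $n$ the number $\bar d_n(t)$ is an average of values of $d$ at points within $|G_n(t)-t|+1/n$ of $t$. Thus $\Delta_n(t)\to0$ almost surely, and $\|\Delta_n(t)\|_2\to0$ by (7). As $\|\alpha_n(t)\|_2^2=t(1-t)\le w(t)$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\,\frac{|R_n|}{1+K_n^a}\le\int_{(0,1)\setminus S}w(t)^{1/2}\,\|\Delta_n(t)\|_2\,\mathrm d\mu(t).
$$
The right side tends to $0$ by dominated convergence, using (6) and (7). Since $1+K_n^a=O_P(1)$, we conclude that $R_n=o_P(1)$. $\square$

### Proof of Lemma 3.2

Consider Setting I. On $I_2,\dots,I_{n-1}$ we have $nw\ge1$, and the mean value theorem gives $|d_n-d|\le Cw^{a-1}/n$. On $I_1$ and $I_n$ we have $nw\le1$ and $|d_n-d|=d\le Cw^a$. By (6) and dominated convergence,
$$
\sqrt n\,|b_n|\le C\int w^{\gamma-1}\min\big\{(nw)^{1/2},(nw)^{-1/2}\big\}\,\mathrm du\longrightarrow0 .
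$$

In Setting II the functions $d_n-d$ are uniformly bounded and $g\in L^r(0,1)$. Hölder's inequality therefore gives
$$|b_n|\le C\Big(\int|d_n-d|\,\mathrm du\Big)^{1-1/r}.$$
The integral tends to $0$, since $d_n\to d$ outside $S$. If $d$ has bounded variation, the integral is $O(1/n)$, and then $b_n=O(n^{-1+1/r})=o(n^{-1/2})$ because $r>2$. $\square$

### Proof of Lemma 3.3

By convexity, $\lambda$ and $\lambda_n$ are non-decreasing. In particular $\kappa>0$. Put
$$\rho_n=n^{-1/2}+|\lambda_n(t_0)|,\qquad c_n(s)=t_0-\lambda_n(t_0)/\kappa+s\rho_n .$$
For fixed $s$ we have $|c_n(s)-t_0|\le(1/\kappa+|s|)\rho_n\xrightarrow{P}0$. Hence $P(|c_n(s)-t_0|\le\omega_n)\to1$ for some deterministic $\omega_n\to0$. By (A10) and then (A9),
$$
\lambda_n(c_n(s))=\lambda_n(t_0)+\lambda(c_n(s))+o_P(\rho_n)=\rho_n\{\kappa s+o_P(1)\}.
$$
Taking $s=0$ and using (1) gives $\lambda_n(T_n)=o_P(\rho_n)$. Taking $s=\pm\varepsilon$, for any $\varepsilon>0$, then shows that
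$$\lambda_n(c_n(-\varepsilon))<\lambda_n(T_n)<\lambda_n(c_n(\varepsilon))$$
with probability tending to one. On this event, monotonicity forces $|T_n-c_n(0)|<\varepsilon\rho_n$. $\square$
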